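# EXACT APPROXIMATION THRESHOLDS FOR THE WEIGHTED MINIMAX LOCATION PROBLEM WITH SET-UP COSTS, AND EXTENSIONS

Claude

*Autonomous unpublished manuscript*

Abstract — *Several facilities are to be located so as to minimize the largest, over the demand points, of a sum of weighted distances plus a non-negative set-up cost. The sites lie in a fixed boundedly compact subset of a metric space, and the numbers of facilities and demand points are part of the input. Let ρ be the largest factor that can be gained in that space, with proportional weights, by separating the facilities instead of placing them together. We prove that, with general weights, it is NP-hard to approximate the optimum within any factor below ρ. For finite sets of sites, networks, and closed semialgebraic sets in Euclidean space, all with rational data, the factor ρ + ε is attained in polynomial time. The threshold ρ is 2 on every network with a cycle. It is π/2 in the Euclidean plane when location is forbidden in finitely many disjoint open discs. More generally, we find the exact threshold for minimizing a maximum of weighted sums built from any finite family of non-negative rational cost functions on a finite domain.*

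Keywords: Facility location, minimax, forbidden regions, approximation threshold, valued constraint satisfaction.

Résumé — *Nous étudions la localisation minimax de plusieurs services avec sommes de distances pondérées. Soit ρ le plus grand facteur que l'on puisse gagner, pour des poids proportionnels, en séparant les services. Pour des poids quelconques, l'approximation à un facteur inférieur à ρ est NP-difficile. Le facteur ρ + ε s'obtient en temps polynomial pour les ensembles finis de sites, les réseaux et les fermés semi-algébriques d'un espace euclidien fixé, avec des données rationnelles.*

## INTRODUCTION

The problem is set in a metric space with distance $d$. Two non-empty subsets are fixed: the set $S$ of permitted sites and the set $D$ of possible demand locations. We assume that $S$ is boundedly compact, meaning that it meets every closed ball in a compact set.

Let

$P_i\in D$, $i=1,\dots,m$, be the demand points;

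$X=(X_1,\dots,X_k)\in S^k$ be the sites chosen for the $k$ facilities;

$w_{ij}>0$ be the rational weight that demand point $i$ gives to facility $j$;

$g_i\ge 0$ be the rational set-up cost of demand point $i$.

We wish to minimize

$$F(X)=\max_{1\le i\le m}F_i(X),\qquad F_i(X)=\sum_{j=1}^k w_{ij}\,d(P_i,X_j)+g_i. \tag{1}$$

The minimum is denoted by $F^*$. Several demand points, or several facilities, may share a location. Both $m$ and $k$ are part of the input.

Drezner [11] introduced this problem for $S=D=R^n$, and his paper suggests two questions. The first is whether (1) can be solved by means of single facility problems. He tried moving one facility at a time, and found that this can stop short of the optimum. The second comes from his application, in which an ambulance drives from its station to a patient and then to a hospital. He observed that the worst response time might be shortened by giving the station and the hospital different sites. How much can such a separation gain?

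Call the weights *proportional* if $w_{ij}=a_ib_j$. In the application, $a_i$ is the priority of a patient and $b_j$ is the importance of one leg of the trip. Let $F^0=\min_{x\in S}F(x,\dots,x)$. The *separation gain* $\rho=\rho(S,D)$ is the least $c\ge1$ such that

$$F^0\le cF^*\quad\text{for every instance with proportional weights.} \tag{2}$$

We show that this number also answers the first question. For arbitrary weights, one linear program followed by $k$ single facility problems comes within a factor $\rho+\varepsilon$ of the optimum on finite sets, networks and semialgebraic sets (Theorem 1). In no space can a polynomial algorithm guarantee a factor below $\rho$, unless P = NP (Theorem 3). We also compute $\rho$ in the main settings of location theory (Theorems 4 to 6). In the last four rows below, distances are Euclidean and demand may lie anywhere.

| Permitted sites | $\rho$ |
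|---|---|
| A tree network | $1$ |
| Any network with a cycle | $2$ |
| A closed convex set | $1$ |
| Any finite set of at least two points | $2$ |
| The plane outside disjoint open discs | $\pi/2$ |
| $R^3$ outside disjoint open balls | $3/2$ |

The argument extends to costs that involve several facilities at once. For every finite family of non-negative rational cost functions on a finite set, it gives the exact approximation threshold of the minimax problem (Theorem 7).

The case of two sites, with demand at both, follows from the discrepancy theorem of Austrin, Guruswami and Håstad [3]. With arbitrary costs in place of distances, (1) is the min-max representatives selection problem, whose approximability is roughly logarithmic in $m$ [14]. Simultaneous maximization of several constraint satisfaction objectives is treated in [7], where constant factors are obtained for few objectives. For a single sum, general theorems on the optimality of convex relaxations were proved by reductions from Unique Games in [12] and [16]. Rounding of the linear relaxation for a single sum is studied in [9]. These results do not determine the threshold of (1), where a single sum splits into $k$ independent problems. We know of no earlier determination of the minimax threshold for all cost families. For $S=D$, the condition $\rho=1$ amounts to Takahashi's metric convexity [19]. See [10] for convexity on networks and [13] for forbidden regions.

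## THE SEPARATION GAIN

A *distribution* always means a probability distribution with finite support. For a distribution $\mu$ on sites, write $d(P,\mu)=\sum_y\mu(y)\,d(P,y)$.

LEMMA 1: *A number $c\ge1$ satisfies (2) if and only if for every distribution $\mu$ on $S$ there is a site $x\in S$ with*

$$d(P,x)\le c\,d(P,\mu)\qquad\text{for all }P\in D. \tag{3}$$

*Moreover, $\rho\le3$, and $\rho\le2$ if $D\subseteq S$.*

*Proof:* Assume (3). Let $X$ be optimal for an instance with $w_{ij}=a_ib_j$. Let $\mu$ put mass proportional to $b_j$ at $X_j$. The site given by (3) satisfies $F_i(x,\dots,x)\le cF_i(X)$ for all $i$, which proves (2).

Conversely, assume (2), and let $\mu$ have atoms $y_1,\dots,y_k$. Consider the compact sets $\{x\in S: d(P,x)\le cr\}$, where $P\in D$ and $r>d(P,\mu)$ is rational. A point common to all of them satisfies (3), so it suffices to show that any finitely many intersect. Given pairs $(P_i,r_i)$, choose positive rationals $b_j$ with sum 1, so close to $\mu(y_j)$ that $\sum_jb_jd(P_i,y_j)\le r_i$ for all $i$. The instance with $w_{ij}=b_j/r_i$ and $g_i=0$ has $F^*\le1$. Hence $F^0\le c$, which gives a point in the intersection.

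The last assertion is the usual filtering argument [15]. By compactness we need only consider finitely many points $P_i$. Let $P_1$ have the smallest $d(P_i,\mu)$, and let $x$ be a site nearest to $P_1$. Then

$$d(P_i,x)\le d(P_i,\mu)+d(P_1,\mu)+d(P_1,x)\le3\,d(P_i,\mu).$$

The term $d(P_1,x)$ vanishes if $D\subseteq S$.

Q.E.D.

By (3), $\rho$ is unchanged when $D$ is replaced by a dense subset. In $R^n$ or on a network we may therefore restrict demand to rational points.

## THE ROUNDING ALGORITHM

Moving one facility at a time has no bounded guarantee, even on a line. Take $P_1=0$ with weights $(K,1)$ and $P_2=1$ with weights $(1,K)$, and no set-up costs. No single move improves $X=(1,0)$, whose value is $K$, while $(0,1)$ has value 1. We instead let a linear program choose the weights of the single facility problems. Fix a rational $\varepsilon$ with $0<\varepsilon\le1$.

**The rounding algorithm**

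1. Construct a finite list $S'\subseteq S$ such that for every $x\in S$ some $x'\in S'$ has $d(P_i,x')\le(1+\varepsilon)d(P_i,x)$ for all $i$. For $y\in S'$, compute rationals $\bar d_i(y)$ between $d(P_i,y)$ and $(1+\varepsilon)d(P_i,y)$.

2. By linear programming, find distributions $\mu_1,\dots,\mu_k$ on $S'$ that minimize $\max_i\{\sum_jw_{ij}e_{ij}+g_i\}$, where $e_{ij}=\sum_y\mu_j(y)\bar d_i(y)$.

3. For each $j$, let $X_j$ solve the weighted single facility problem $\min_{y\in S'}\max_i\bar d_i(y)/e_{ij}$. Here $0/0=0$, and a positive number divided by 0 is infinite.

THEOREM 1: *The algorithm returns $X$ with $F(X)\le(1+\varepsilon)^4\rho F^*$. For fixed $\varepsilon$ it runs in polynomial time in each of the following cases:*

*(i) $S$ is finite and the distances are given rational numbers;*

*(ii) $S=D$ consists of all points of a finite connected network, with rational edge lengths and demand positions;*

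*(iii) $D=R^n$ with Euclidean distance, $S$ is a fixed closed semialgebraic set defined over the rationals, and the demand points are rational.*

*In case (i) one may take $\varepsilon=0$.*

*Proof:* Replace each site of an optimal solution by its substitute in $S'$. This shows that the value of the linear program is at most $(1+\varepsilon)^2F^*$. By Lemma 1, for each $j$ some site $x$ has $d(P_i,x)\le\rho e_{ij}$ for all $i$. Its substitute is available in step 3, so

$$d(P_i,X_j)\le\bar d_i(X_j)\le(1+\varepsilon)^2\rho\,e_{ij}.$$

Multiplying by $w_{ij}$, summing over $j$ and adding $g_i\ge0$ proves the bound.

It remains to carry out step 1. In case (i), take $S'=S$. Otherwise fix $x_0\in S$ and put $\Delta=\max_id(P_i,x_0)$. Let $\lambda>0$ be a rational lower bound for the positive numbers among the $d(P_i,P_l)$ and $d(P_i,S)$. Consider the radii $(\varepsilon\lambda/2)(1+\varepsilon)^s$, $s=0,1,\dots$, up to the first one exceeding $3\Delta$. Call two sites equivalent if their distances from each $P_i$ compare in the same way with every radius. Let $S'$ contain $x_0$, the points $P_i$ that lie in $S$, and one site from each equivalence class.

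If $d(x,x_0)>2\Delta$, then $x_0$ is a substitute for $x$. If $d(P_i,x)<\varepsilon\lambda/2$ for some $i$, then $P_i\in S$, and $P_i$ is a substitute. Indeed, for $P_l\ne P_i$ we have $d(P_l,x)\ge\lambda/2$, and so $d(P_l,P_i)\le(1+\varepsilon)d(P_l,x)$. For every other $x$, all the distances $d(P_i,x)$ lie in $[\varepsilon\lambda/2,3\Delta]$, and any equivalent site is a substitute.

In cases (ii) and (iii), $\lambda$ can be chosen with polynomially many digits, so the number of radii is polynomial. On a network, each sphere about a demand point cuts each edge in a bounded number of points, and the classes are read off from these points. In case (iii) we use cylindrical algebraic decomposition [8]. For a fixed number of variables, it eliminates quantifiers and finds an algebraic point in every sign class of a family of rational polynomials in polynomial time. This supplies both $\lambda$ and the list $S'$.

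Q.E.D.

## A HARDNESS THEOREM

We prove the lower bound for a wider model. Let $S$ be a compact metric space. Let $\Gamma$ be a family of continuous functions $f:S^r\to[0,\infty)$, where $r$ may depend on $f$. In the *minimax problem for $\Gamma$* we again minimize $F=\max_iF_i$. Now $F_i$ is $g_i$ plus a finite sum of terms

$$w\,f(X_{j_1},\dots,X_{j_r}),\qquad f\in\Gamma,\quad w\ge0\text{ rational}.$$

The indices within a term need not be distinct.

For a distribution $\nu$ on $S^r$, let $\nu_1,\dots,\nu_r$ be its marginals, and let $f(\nu)$ be the expected value of $f$. A *rounding rule with factor $c$* is a map $R$ from distributions on $S$ to points of $S$ such that

$$f\big(R(\nu_1),\dots,R(\nu_r)\big)\le c\,f(\nu)\qquad\text{for all }f\in\Gamma\text{ and all }\nu. \tag{4}$$

For the functions $d(P,\cdot)$, this is condition (3).

Throughout Lemmas 2 to 4, fix $c\ge1$ and assume that no rounding rule has factor $c$.

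The reduction uses the long code of [6], in the form customary for promise problems [3, 4]. Distributions on coordinates obtained from linear programming duality also occur in [5]. What decides the matter here is that such distributions cannot be spread thinly (Lemma 3), and that they remain valid when averaged.

LEMMA 2: *There are $\gamma>0$ and finitely many pairs $(f_t,\nu^t)$, $t=1,\dots,T$, with $f_t\in\Gamma$ a function of $r_t$ arguments, such that every map $R$ satisfies*

$$f_t\big(R(\nu^t_1),\dots,R(\nu^t_{r_t})\big)\ge c\,f_t(\nu^t)+4\gamma\qquad\text{for some }t. \tag{5}$$

*Proof:* The set of all maps $R$ is compact in the product topology. Each inequality (4) defines a closed subset, and these subsets have empty intersection. Hence finitely many of them have empty intersection. The largest violation among these finitely many inequalities is a positive continuous function of $R$, and so has a positive minimum.

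Q.E.D.

We now fix the following objects, which depend only on $\Gamma$ and $c$:

- a finite set $A\subseteq S$ such that each $\nu^t$ is supported on $A^{r_t}$;
- rational-valued functions $h_t$ on $A^{r_t}$ with $f_t<h_t\le f_t+\gamma/c$;
- a partition of $S$ into $q$ cells, so small that each $f_t$ changes by at most $\gamma$ when all its arguments move within their cells.

The partition exists by uniform continuity. Let $H$ be the largest value of the $h_t$, let $r=\max_t r_t$, and put

$$\delta=\frac1q\left(\frac{\gamma}{cHTr}\right)^2. \tag{6}$$

Let $L$ be a finite set. A *word* is an element $y=(y_l)_{l\in L}$ of $A^L$. A *table* is a map $G:A^L\to S$. For a tuple of words $z=(z^1,\dots,z^{r_t})$, write

$$G(z)=\big(G(z^1),\dots,G(z^{r_t})\big),\qquad z_l=(z^1_l,\dots,z^{r_t}_l).$$

A *certificate* for $G$ is a list of distributions $p_1,\dots,p_T$ on $L$ such that

$$f_t\big(G(z)\big)\le c\sum_{l\in L}p_t(l)\,h_t(z_l)\qquad\text{for all }t\text{ and all }z. \tag{7}$$

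Its *mean* is $p=(p_1+\dots+p_T)/T$. Since (7) is linear in $p_t$, an average of certificates for $G$ is again a certificate for $G$.

LEMMA 3: *For every $L$ and every table $G$, the mean $p$ of any certificate satisfies $\max_lp(l)\ge\delta$.*

*Proof:* Suppose that $p(l)<\delta$ for all $l$. We construct a map $R$ contradicting Lemma 2. For two words, let $\operatorname{dist}(y,y')$ be the sum of $p(l)$ over the positions at which they differ.

Let $\mu$ be a distribution on $A$, and let $y$ be a random word with independent letters drawn from $\mu$. Some cell $C_\mu$ contains $G(y)$ with probability at least $1/q$. Choose any $R(\mu)\in C_\mu$, and put $B_\mu=G^{-1}(C_\mu)$. On distributions not supported in $A$, define $R$ arbitrarily.

We first show that $y$ is close to $B_\mu$ on average. This is a weighted form of the blowing-up lemma [1]. Let $\varphi(y)$ be the distance from $y$ to $B_\mu$. Changing letter $l$ changes $\varphi$ by at most $p(l)$. For such a function of independent variables, the Efron–Stein inequality [18] gives

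$$\operatorname{Var}\varphi\le\tfrac12\sum_lp(l)^2\le\delta.$$

Since $\varphi=0$ with probability at least $1/q$, we also have $\operatorname{Var}\varphi\ge(E\varphi)^2/q$. Therefore

$$E\varphi\le\sqrt{q\delta}. \tag{8}$$

Now fix $t$, and draw the tuples $z_l$, $l\in L$, independently from $\nu^t$. The word $z^s$ then has independent letters drawn from $\nu^t_s$. Let $\hat z^s$ be a word of $B_{\nu^t_s}$ nearest to $z^s$. The sites $G(\hat z^s)$ and $R(\nu^t_s)$ lie in the same cell. Apply (7) to $\hat z$, and use $0<h_t\le H$ and $p_t\le Tp$. This gives

$$
\begin{aligned}
f_t\big(R(\nu^t_1),\dots,R(\nu^t_{r_t})\big)
&\le\gamma+c\sum_lp_t(l)\,h_t(\hat z_l)\\
&\le\gamma+c\sum_lp_t(l)\,h_t(z_l)+cHT\sum_{s=1}^{r_t}\operatorname{dist}(z^s,\hat z^s).
\end{aligned}
$$

The left side is not random. In the last line, the second term has expectation $c\,h_t(\nu^t)\le c\,f_t(\nu^t)+\gamma$. By (6) and (8), the third has expectation at most $\gamma$. Thus the left side is at most $c\,f_t(\nu^t)+3\gamma$ for every $t$, contrary to (5).

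Q.E.D.

Next we regard the entries $G(y)$ as the sites of $|A|^{|L|}$ facilities.

LEMMA 4: *For every $L$ there is a finite list of objectives of the form $\sum_zw_zf_t(G(z))$, with rational $w_z\ge0$, such that:*

*(i) for each $l\in L$, all the objectives are less than 1 at the table $G(y)=y_l$;*

*(ii) every table at which all the objectives are at most $c$ has a certificate.*

*Proof:* For each $t$, let

$$Q_t=\Big\{w\ge0:\ \sum_zw_z\,h_t(z_l)\le1\ \text{ for all }l\in L\Big\}.$$

This is a bounded rational polytope, because $h_t$ is positive and rational. Take one objective for each $t$ and each vertex $w$ of $Q_t$. Part (i) follows from $f_t<h_t$.

Under the hypothesis of (ii), the maximum of $\sum_zw_zf_t(G(z))$ over $Q_t$ is at most $c$. By duality there are numbers $u_l\ge0$ with $\sum_lu_l\le c$ and

$$f_t(G(z))\le\sum_lu_l\,h_t(z_l)\qquad\text{for all }z.$$

Increase the $u_l$ until their sum is $c$, and put $p_t(l)=u_l/c$.

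Q.E.D.

We reduce from Label Cover. An instance is a bipartite multigraph with sides $U$ and $V$ and no isolated vertices, together with a map $\sigma_e:L\to L'$ for every edge $e$. A labeling assigns $l_u\in L$ to each $u\in U$ and $l_v\in L'$ to each $v\in V$. It satisfies the edge $e=(u,v)$ if $\sigma_e(l_u)=l_v$. The PCP theorem and parallel repetition [2, 17] give the following statement.

*For every $\delta>0$ there are finite sets $L,L'$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a fraction $\delta$ of them.*

THEOREM 2: *Let $S$ be compact and $c\ge1$. If $\Gamma$ has no rounding rule with factor $c$, then it is NP-hard to distinguish $F^*<1$ from $F^*>c$ in the minimax problem for $\Gamma$. This holds without set-up costs, and with each $F_i$ using a single function from a fixed finite subfamily of $\Gamma$.*

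*Proof:* Take a Label Cover instance for the $\delta$ in (6). Introduce a facility $(u,y)$ for each $u\in U$ and $y\in A^L$, and a facility $(v,y')$ for each $v\in V$ and $y'\in A^{L'}$. For every edge $e=(u,v)$ and every $y'$, identify $(v,y')$ with $(u,y'\circ\sigma_e)$. A choice of sites is then a collection of tables $G_u,G_v$ satisfying

$$G_v(y')=G_u(y'\circ\sigma_e)\qquad\text{for every edge }e=(u,v)\text{ and every }y'. \tag{9}$$

The functions $F_i$ are the objectives of Lemma 4, written for each table $G_u$. Since $A$, $L$ and $L'$ are fixed, the construction takes polynomial time.

Suppose that a labeling satisfies all edges. The tables $G_u(y)=y_{l_u}$ and $G_v(y')=y'_{l_v}$ satisfy (9). By Lemma 4(i), $F^*<1$.

Now suppose that $F^*\le c$, and take optimal tables. By Lemma 4(ii), each $G_u$ has a certificate $(p^u_t)$, with mean $p^u$. For an edge $e=(u,v)$, (7) and (9) give

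$$f_t\big(G_v(z')\big)\le c\sum_{l\in L}p^u_t(l)\,h_t\big(z'_{\sigma_e(l)}\big)\qquad\text{for all }t\text{ and }z'.$$

Thus the images of the $p^u_t$ under $\sigma_e$ form a certificate for $G_v$. Average these certificates over the edges at $v$, and apply Lemma 3 to the average. We obtain a label $l_v\in L'$ with

$$\frac1{\deg v}\sum_{e=(u,v)}p^u\big(\sigma_e^{-1}(l_v)\big)\ge\delta. \tag{10}$$

Give each $v$ this label, and draw each $l_u$ at random from $p^u$. The left side of (10) is the expected fraction of satisfied edges at $v$. Hence some labeling satisfies at least a fraction $\delta$ of all edges. If there is no such labeling, we must have $F^*>c$.

Q.E.D.

We return to problem (1), in which $S$ need not be bounded.

THEOREM 3: *For every pair $(S,D)$ and every $c$ with $1\le c<\rho(S,D)$, it is NP-hard to distinguish $F^*\le1$ from $F^*>c$ in problem (1). This holds with all $g_i=0$ and with the demand points in a fixed finite subset of $D$.*

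*Proof:* By Lemma 1, there is a distribution $\mu$ for which no site satisfies (3). By compactness, (3) already fails when $P$ is restricted to some finite set $D_0\subseteq D$. Fix $x_0\in S$. Let $S_0$ be the intersection of $S$ with a closed ball about $x_0$ that contains the support of $\mu$ and has radius at least $2\max_{P\in D_0}d(P,x_0)$. Every point of $D_0$ is closer to $x_0$ than to any site outside $S_0$. For demand in $D_0$, restricting the sites to $S_0$ therefore leaves $F^*$ unchanged.

On the compact set $S_0$, the family $\{d(P,\cdot):P\in D_0\}$ has no rounding rule with factor $c$. Apply Theorem 2. Each objective uses a single function $d(P,\cdot)$, so it is the cost of a demand point located at $P$.

Some of the resulting weights are zero. For satisfiable Label Cover instances, the solution constructed above uses only sites in $A$, and its value is bounded by a fixed number less than 1. Add $\eta/k$ to every weight, where $\eta>0$ is a small enough rational constant. The value of that solution stays below 1, and the optimum of no instance decreases.

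Q.E.D.

COROLLARY: *Suppose that P ≠ NP. In each case of Theorem 1, the infimum of the approximation factors attainable in polynomial time for problem (1) is the separation gain $\rho(S,D)$.*

## NETWORKS AND FORBIDDEN REGIONS

We now compute $\rho$ from condition (3).

THEOREM 4: *Let $S=D$ consist of all points of a finite connected network. Then $\rho=1$ if the network is a tree, and $\rho=2$ otherwise.*

*Proof:* On a tree, each function $d(P,\cdot)$ is convex along paths [10]. Two atoms of $\mu$ can thus be merged at their weighted mean on the path joining them, without increasing any $d(P,\mu)$. Repeating this gives (3) with $c=1$.

Otherwise let $C$ be a shortest cycle, of length $\ell$. Let $\mu$ put mass $1/2$ at each of two opposite points of $C$. Then $d(P,\mu)\le\ell/4$ for all $P\in C$. Given any site $x$, make it a node and take a shortest path tree rooted at $x$. Some edge $ab$ of $C$, of length $\ell'$, is not in this tree. It closes a cycle with the tree, so $d(x,a)+d(x,b)+\ell'\ge\ell$. The point of this edge farthest from $x$ is at distance $(d(x,a)+d(x,b)+\ell')/2\ge\ell/2$. Hence $\rho\ge2$, and Lemma 1 gives equality.

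Q.E.D.

When demand may lie outside $S$, the bound 3 in Lemma 1 cannot be lowered in general. Delete a perfect matching from the complete bipartite graph with $N\ge3$ nodes on each side and unit edges. Let the two sides be $S$ and $D$. Every site is at distance 3 from some demand location, while the uniform distribution has $d(P,\mu)=1+2/N$. Euclidean distances behave better.

THEOREM 5: *Let $D=R^n$ with Euclidean distance, and let $S$ be closed. Then $\rho\le2$. We have $\rho=1$ if and only if $S$ is convex, and $\rho=2$ if $S$ is compact and disconnected.*

*Proof:* Given $\mu$, put the origin at a minimizer of $d(\cdot,\mu)$ over $R^n$. The optimality condition provides vectors $u_y$ with $\|u_y\|\le1$ and $\sum_y\mu(y)u_y=0$, where $u_y=y/\|y\|$ for $y\ne0$. Let $x$ be an atom of least norm. Write any $P$ as $\|P\|e$ with $\|e\|=1$. For every atom $y$,

$$\|P-y\|\ge\Big\langle P-y,\frac{e-u_y}2\Big\rangle=\frac{\|P\|+\|y\|}2\big(1-\langle e,u_y\rangle\big)\ge\frac{\|P-x\|}2\big(1-\langle e,u_y\rangle\big).$$

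Averaging over $y$ gives $d(P,\mu)\ge\|P-x\|/2$. Thus $\rho\le2$.

If $S$ is convex, the mean of $\mu$ satisfies (3) with $c=1$. Conversely, let $\rho=1$, and let $\mu$ put mass $1/2$ at each of $a,b\in S$. Taking $P=a$ and $P=b$ in (3) forces $x=(a+b)/2$. So the closed set $S$ is convex.

Finally, let $S$ be the union of two disjoint non-empty compact sets. Take the same $\mu$ for a closest pair $a,b$ with one point in each set. Every site is at distance at least $\|a-b\|$ from $a$ or from $b$, and so $\rho\ge2$.

Q.E.D.

In the next theorem, facilities may not be placed inside certain balls, but travel across the balls is allowed. Let $\tau_n$ be the mean distance from a fixed point of the unit sphere in $R^n$ to a uniformly random point of that sphere. Thus $\tau_2=4/\pi$ and $\tau_3=4/3$.

THEOREM 6: *Let $D=R^n$, $n\ge2$, with Euclidean distance. Let $S$ be the complement of a non-empty finite union of pairwise disjoint open balls. Then $\rho=2/\tau_n$. In particular, $\rho=\pi/2$ in the plane and $\rho=3/2$ in $R^3$.*

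*Proof:* By translating and scaling, any one of the balls can be taken as the unit ball. Its boundary $\Sigma$ lies in $S$.

Distributions on $\Sigma$ close to the uniform measure have $d(P,\mu)\le\tau_n+\varepsilon$ for all $P\in\Sigma$. Any site $x$ is at distance at least 2 from $P=-x/\|x\|$. Hence $\rho\ge2/\tau_n$.

For the upper bound, let $\mu$ be any distribution on $S$. If its mean lies in $S$, the mean satisfies (3) with $c=1$. Otherwise we may assume that the mean lies in the open unit ball.

We first move $\mu$ onto $\Sigma$. Take an atom $y$ with $\|y\|>1$, and pool its mass with a fraction $s$ of the mass of every other atom. The mean of the pooled mass is outside the closed ball for $s=0$ and inside the open ball for $s=1$. For some $s$ it lies on $\Sigma$, and we put the pooled mass there. This preserves the mean of $\mu$ and reduces the number of atoms off $\Sigma$. By convexity it increases no $d(P,\mu)$. So we may assume that $\mu$ is supported on $\Sigma$.

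Let $Q$ maximize $d(\cdot,\mu)$ over $\Sigma$, with value $M$. The average of $d(\cdot,\mu)$ over $\Sigma$ is $\tau_n$, so $M\ge\tau_n$. Take $x=-Q$. It suffices to prove

$$d(P,\mu)\ge\frac M2\,\|P-x\|\qquad\text{for all }P\in R^n. \tag{11}$$

Suppose first that $P\in\Sigma$. Write $P=Q\cos2\theta+Q'\sin2\theta$, with $Q'$ a unit vector orthogonal to $Q$. On $R^2$ define

$$N(\alpha,\beta)=\sum_y\mu(y)\Big[2(\alpha^2+\beta^2)-2\big\langle(\alpha^2-\beta^2)Q+2\alpha\beta Q',\,y\big\rangle\Big]^{1/2}.$$

Each bracket is a non-negative quadratic form, so $N$ is a seminorm. On the unit circle its values are values of $d(\cdot,\mu)$ on $\Sigma$. In particular $N\le M$ there, $N(1,0)=M$, and $N(\cos\theta,\sin\theta)=d(P,\mu)$. A linear functional supporting $N$ at $(1,0)$ has Euclidean norm at most $M$ and first coordinate $M$. It therefore equals $(M,0)$, and $N(\alpha,\beta)\ge M|\alpha|$. Since $\|P-x\|=2|\cos\theta|$, this proves (11) on $\Sigma$.

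For arbitrary $P$, put $\kappa=(1+\|P\|^2)/2$. The point $P/\kappa$ lies in the closed unit ball. Using a chord orthogonal to $x$, write $P/\kappa=sP'+(1-s)P''$, where $0\le s\le1$, $P',P''\in\Sigma$ and $\|P'-x\|=\|P''-x\|$. For $y\in\Sigma$,

$$\|P-y\|^2=2\kappa-2\langle P,y\rangle=\kappa\big(s\|P'-y\|^2+(1-s)\|P''-y\|^2\big).$$

By concavity of the square root,

$$\|P-y\|\ge\sqrt\kappa\,\big(s\|P'-y\|+(1-s)\|P''-y\|\big),$$

with equality at $y=x$. Average this inequality over $\mu$, and apply (11) to $P'$ and $P''$. This gives (11) for $P$.

Q.E.D.

Thus a single forbidden disc, however small, turns the convex planar problem of [11] into one whose approximation threshold is exactly $\pi/2$, unless P = NP.

## A DISCUSSION ON GENERAL COSTS

Costs involving several facilities arise naturally. If the ambulance must return to its station, the length of its trip is $d(X_1,P)+d(P,X_2)+d(X_2,X_1)$. On a finite set of sites, Theorem 2 is sharp for all such costs. Let $\rho(\Gamma)$ be the infimum of the factors $c\ge1$ of rounding rules for $\Gamma$, with $\rho(\Gamma)=\infty$ if there is none.

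THEOREM 7: *Let $S$ be finite, and let $\Gamma$ be a finite family of non-negative rational-valued functions. It is NP-hard to approximate the minimax problem for $\Gamma$ within any constant $c$ with $1\le c<\rho(\Gamma)$. If $\rho(\Gamma)$ is finite, then it can be computed to any accuracy, and for every $\varepsilon>0$ the factor $\rho(\Gamma)+\varepsilon$ is attained in polynomial time.*

*Proof:* Hardness is Theorem 2. Suppose that $\rho(\Gamma)<\infty$. We may assume that some function in $\Gamma$ is non-zero. Let $b$ and $B$ be the smallest and largest positive values taken by the functions, and let $r$ be their largest number of arguments.

Call a distribution on $S$ a *grid point* if its masses are multiples of $1/N$. Let $c_N$ be the least $c\ge1$ for which some map $R_N$ on grid points satisfies (4) whenever all marginals of $\nu$ are grid points. Clearly $c_N\le\rho(\Gamma)$. Both $c_N$ and $R_N$ can be found by enumeration, since minimizing $f(\nu)$ for given marginals is a linear program.

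For any $\mu$, obtain a grid point $\mu'$ by rounding the masses down and putting the remainder at a fixed site. Let $R(\mu)=R_N(\mu')$. A random tuple drawn from $\nu$ can be given the marginals $\nu_s'$ by altering each coordinate with probability at most $|S|/N$. Hence the left side $v$ of (4) satisfies

$$v\le c_Nf(\nu)+\theta b,\qquad\theta=\frac{c_NBr|S|}{bN}.$$

Either $v=0$ or $v\ge b$. In both cases $(1-\theta)v\le c_Nf(\nu)$. For $\theta<1$, the map $R$ is therefore a rounding rule with factor $c_N/(1-\theta)$, and

$$c_N\le\rho(\Gamma)\le\frac{c_N}{1-\theta}.$$

Since $\theta\to0$, these computable bounds converge to $\rho(\Gamma)$. Fix $N$ with $c_N/(1-\theta)\le\rho(\Gamma)+\varepsilon$.

Given an instance, introduce a distribution $\mu_j$ for each facility. For each term $wf(X_{j_1},\dots,X_{j_s})$, introduce a distribution $\nu$ with marginals $\mu_{j_1},\dots,\mu_{j_s}$, and replace the term by $wf(\nu)$. Minimizing the largest of the resulting sums is a linear program whose value is at most $F^*$. Solve it and put $X_j=R(\mu_j)$. Applying (4) to every term gives $F(X)\le(\rho(\Gamma)+\varepsilon)F^*$.

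Q.E.D.

As an example, let $S=\{0,1\}$, where 1 means that a station is open. Let $\Gamma$ consist of the opening cost $x$ and the penalty $\prod_{s=1}^r(1-x_s)$ for a customer whose $r$ nearby stations are all closed. Each $F_i$ is the cost of one scenario. Opening a station when $\mu(1)\ge1/(r+1)$ is a rule with factor $r+1$. No rule does better at $\mu(1)=1/(r+1)$. Opening there loses the factor $r+1$ on the first function. Closing loses it on the second, when $\nu$ makes the $r$ openings mutually exclusive. So the threshold is exactly $r+1$.

These results have three limitations. The hard instances use many facilities and many demand points, so the lower bounds do not apply when $k$ or $m$ is fixed. Strict constraints between facilities, such as a requirement that their sites be distinct, are not covered. For infinite $S$ and costs involving several facilities, we have proved only the lower bound.
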